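# Spectral Clustering across the Percolation Front in a Hexagonal Geometric Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constant-degree geometric graph on Gaussian data, the giant component ends in a fractal front of critical percolation. We study Laplacian spectral clustering across this front, in the planar model whose points are rounded to a triangular lattice with mesh equal to the connection radius. For smooth densities that have null level sets and cross the critical level transversally, the low eigenvalues and eigenvectors converge at every supercritical constant degree. For two Gaussians at distance $0<D\le D_0$, and constant degree large in terms of $D_0$ only, the second eigenvector of the normalized Laplacian is asymptotically Bayes-optimal on the giant component. In contrast, the minimum normalized cut splits off only $o(n)$ vertices. The model without rounding remains open.

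## 1 Introduction

Spectral clustering splits a graph by the signs of the second eigenvector of a Laplacian. It is usually justified as a relaxation of the minimum normalized cut [19]. On sparse graphs it is fragile, because a small piece hanging by a few edges can capture the eigenvector.

Boix [3] tested the standard spectral methods on the Gaussian Geometric Block Model, which joins nearby samples from two planar Gaussians. Only the normalized Laplacian succeeded, and it appeared to find the best possible partition. He left open whether it fails when the two means are very close. That paper and its sequel [1] then turned to graph powering.

The difficulty in explaining this experiment lies in the tails of the density. At constant degree, the local density falls through the percolation threshold along a curve. The giant component therefore has dangling pieces of polynomial size. In a lattice version of the model, we prove that these pieces capture the minimum normalized cut but do not capture the low eigenvectors.

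### 1.1 The Hexagonal Geometric Block Model (HGBM)

Let $\mathbb T$ be the triangular lattice of unit mesh. Its hexagonal cells have area $\alpha=\sqrt3/2$.

**Definition 1** (Hexagonal Geometric Block Model). *Fix probability densities $\gamma_\pm$ on $\mathbb R^2$ and $t>0$, and let $T=t/\sqrt n$. The graph $G$ has a $\mathrm{Poisson}(n)$ number of vertices. Independently, each vertex $v$ receives a uniform label $X_v\in\{\pm1\}$ and a point $p_v\sim\gamma_{X_v}$, which is rounded to the nearest point $q_v$ of $T\mathbb T$. Vertices $u\neq v$ are adjacent when $|q_u-q_v|\le T$. The Gaussian HGBM has $\gamma_\pm=\mathcal N((\pm D/2,0),I_2)$.*

This is the model of [3] with rounded points and a Poisson number of vertices. The average degree tends to a constant proportional to $t^2$. All parameters stay fixed as $n\to\infty$.

The numbers $N_z$ of vertices at the points $Tz$, $z\in\mathbb T$, are independent Poisson variables with means $\lambda(Tz)+O(T)$, where
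$$\lambda=\alpha t^2(\gamma_++\gamma_-)/2 .$$
Call $z$ *open* if $N_z\ge1$ and *closed* otherwise. Site percolation on $\mathbb T$ has threshold $1/2$, so the critical intensity is $\lambda_c=\log2$.

**Definition 2** (Regular model). *Let $\Omega=\{\lambda>\lambda_c\}$, and call $\Gamma=\{\lambda=\lambda_c\}$ the front. The model is regular if $\lambda$ is $C^2$ with bounded derivatives, $\Omega\ne\emptyset$, $\nabla\lambda\neq0$ on $\Gamma$, and the level sets of $\lambda$ in $\Omega$ have measure zero.*

The Gaussian HGBM is regular whenever $\max\lambda>\lambda_c$ and $\lambda(0)\ne\lambda_c$.

Let $G^*$ be the union of the components with more than $n^{2/3}$ vertices. We will see that, in a regular model with $\Omega$ connected, it is a single giant component with high probability.

### 1.2 Laplacians and their limit

Let $w(v)=\deg v$ (the normalized case) or $w(v)=1$ (the unnormalized case). For $f:G^*\to\mathbb R$ put
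$$E(f)=\sum_{uv\text{ edge}}(f(u)-f(v))^2,\qquad \|f\|_w^2=T^2\sum_vw(v)f(v)^2 .$$
Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\sum_{u\sim v}(f(v)-f(u))=\mu\, w(v)f(v)$ on $G^*$. For $w=\deg$ these are the eigenvalues of the normalized Laplacian, whose eigenvectors $\sqrt{\deg}\,f$ have the same signs as $f$.

Write $\mathbb E_a$ for expectation when the $N_z$ are i.i.d. $\mathrm{Poisson}(a)$. A *local function* $\phi$ is a bounded function of finitely many $N_z$, and $\phi_z$ is its translate by $z$. Let $e_1,e_2,e_3$ be the unit vectors at angles $0^\circ,60^\circ,120^\circ$.

**Definition 3** (Limit problem). *For a unit vector $\zeta$, let*
$$\sigma(a)=\frac1\alpha\inf_{\phi\text{ local}}\sum_{i=1}^3\mathbb E_a\big[N_0N_{e_i}(\zeta\cdot e_i+\phi_{e_i}-\phi_0)^2\big],\qquad m(a)=\frac1\alpha\mathbb E_a\big[W_0\,1(0\leftrightarrow\infty)\big].$$
*Here $W_0$ is the total weight $w$ of the vertices at site $0$, and $0\leftrightarrow\infty$ means that its open cluster is infinite. The limit problem is the eigenvalue problem in $L^2(\Omega,m(\lambda)dx)$ of the form*
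$$\mathcal E(u)=\int_\Omega\sigma(\lambda)|\nabla u|^2\quad\text{on}\quad H=\{u\in L^2(\Omega)\cap H^1_{\rm loc}(\Omega):\mathcal E(u)<\infty\}.$$

The infimum is a quadratic form in $\zeta$ that is invariant under rotation by $60^\circ$, so it does not depend on the direction of $\zeta$.

### 1.3 Results

**Theorem 4** (Spectral convergence). *Take a regular HGBM and either weight $w$. The limit problem has discrete spectrum $\nu_1\le\nu_2\le\cdots$, and its eigenfunctions are continuous in $\Omega$. For each fixed $k$,*
$$T^{-2}\mu_k\to\nu_k\quad\text{in probability.}$$
*If $f$ is a $k$th eigenvector with $\|f\|_w=1$, there are unit-norm $\nu_k$-eigenfunctions $u_n$ such that, for every compact $K\subset\Omega$,*
$$T^2\sum_{v\in G^*:\,q_v\in K}w(v)\big(f(v)-u_n(q_v)\big)^2\to0\quad\text{in probability.}$$

Since $u_n$ has unit norm, no part of the eigenvector's mass escapes to the front.

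In the Gaussian model, call a vector *Bayes-optimal* if, up to a global flip, its sign equals the sign of the first coordinate of $p_v$ at all but $o(n)$ vertices of $G^*$. Given the points, the labels are independent and this sign is the likelier label. So even an algorithm that sees the points cannot do asymptotically better on $G^*$.

**Theorem 5** (Optimal clustering). *In the Gaussian HGBM the following hold with high probability.*

1. *For every $D_0$ there is $t_0$ such that, if $t\ge t_0$ and $0<D\le D_0$, the second eigenvector of the normalized Laplacian of $G^*$ is Bayes-optimal.*
2. *For every regular choice of $t$ and $D>0$, and either Laplacian, there is $k=k(D,t)$ such that the span of the first $k$ eigenvectors contains a Bayes-optimal vector.*

Part 1 answers the question of [3] for the HGBM at large constant degree: one value of $t$ works however small $D>0$ is.

For $U\subset G^*$, let $\mathrm{Ncut}(U)=|\partial U|\,(1/\mathrm{vol}\,U+1/\mathrm{vol}(G^*\setminus U))$. Here $\partial U$ is the edge boundary and vol is the sum of degrees.

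**Theorem 6** (The normalized cut fails). *Take a regular HGBM with $\Omega$ connected, and fix $\delta>0$. With high probability,*
$$\min_U\mathrm{Ncut}(U)\le n^{-13/24+\delta},$$
*while every partition with at least $\delta n$ vertices on each side has $\mathrm{Ncut}\ge c_\delta\, n^{-1/2}/\log^2n$. Hence every minimum normalized cut has $o(n)$ vertices on one side.*

In the setting of Theorem 5(1), the exact minimizer thus has agreement $\frac12+o(1)$ with the labels, while its spectral relaxation is optimal. Theorem 6 also shows that Cheeger's inequality cannot prove Theorem 4. The lower bound it gives is at most $n^{-13/12+o(1)}$, and the true gap has order $1/n$.

### 1.4 Earlier work

Consistency of spectral clustering was proved for a fixed kernel in [13], and above the connectivity threshold for densities bounded below in [6]. In the latter setting, Cheeger and ratio cuts are consistent too [7]. Armstrong and Venkatraman [2] prove spectral convergence down to the percolation threshold for constant intensity, where there is no front. For unbounded supports, [10] studies connectivity. Ding and Hu [5] identify limiting eigenvalues for Gaussian samples at growing degree, after setting aside a random number of the smallest ones.

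The front is that of gradient percolation, introduced in [18]. Nolin [16] proved its uniqueness and its width exponent $4/7$, and Lemma 11 below is in the spirit of that work. We also use three established methods:

- bounding path lengths by counting three-arm sites [12, 14];
- bounding conductivity by many disjoint crossings [4];
- the corrector and flux method of homogenization [9].

### 1.5 Overview of Paper

Put $L=1/T$. The front is about $L^{4/7}$ lattice steps wide. A box of that size has $L^{8/7}$ sites, and graph distances inside it are at most about $(L^{4/7})^{4/3}$. A random walk should therefore leave it within time $L^{40/21}$, just below the bulk time scale $L^2$.

Section 2 proves the percolation estimates behind this count. Section 3 uses them to prove Theorem 4. Section 4 proves Theorems 5 and 6.

## 2 Percolation Estimates

In this section distances are in lattice units, and $\pi_z$ is the probability that $z$ is open. Unless an orientation is specified, *rectangles* and *squares* are lattice parallelograms and rhombi.

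We fix a small $\eta>0$ and set
$$s=\lceil L^{4/7+\eta}\rceil,\qquad S=L^{4/7+C_0\eta},$$
where $C_0$ is an absolute constant chosen in Lemma 11. Constants inside $O(\eta)$ are absolute.

### 2.1 Known results

Let $\mathcal A(z;r,r')$ be the event that the annulus of radii $r\le r'$ around $z$ is crossed by two disjoint open paths and one closed path.

**Theorem 7** ([11, 20]; see [17, Sections 3–7]). *Consider independent site percolation on $\mathbb T$. There is a nonincreasing characteristic length $\xi(\epsilon)\ge1$ with the following properties.*

(a) *As $\epsilon\to0$, $\xi(\epsilon)=\epsilon^{-4/3+o(1)}$. At density $\frac12+\epsilon$, the probability that $0\leftrightarrow\infty$ is $\theta(\epsilon)=\epsilon^{5/36+o(1)}$.*

(b) *If all $\pi_z\le\frac12-\epsilon$, an open path joins a given site to distance $r$ with probability at most $Ce^{-cr/\xi(\epsilon)}$. The same holds for closed paths if all $\pi_z\ge\frac12+\epsilon$.*

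(c) *If all $|\pi_z-\frac12|\le\epsilon$ and $C\le r\le\xi(\epsilon)$, a $3r\times r$ rectangle of any orientation has an open lengthwise crossing with probability at least $c$, and likewise a closed one. At density $\frac12$ this holds for all $r\ge C$.*

(d) *If all $|\pi_z-\frac12|\le\epsilon$ and $1\le r\le r'\le\xi(\epsilon)$, then $\mathbb P[\mathcal A(z;r,r')]\le C_\eta\,(r')^\eta(r/r')^{2/3}$.*

We also use the FKG and BK inequalities and Menger's theorem.

### 2.2 Proof: Short paths

Call $z$ a *three-arm site* of a rectangle $R$ if either $z\in\partial R$, or both of the following hold: two open paths, disjoint except at $z$, join $z$ to $\partial R$, and a closed path joins a neighbor of $z$ to $\partial R$. Let $Y(R)$ be the number of these sites.

**Lemma 8.** *Suppose that $x$ and $y$ are joined by an open path in $R$. If $x,y\in\partial R$, they are joined in $R$ by an open path of three-arm sites. In general they are joined in $R$ by an open path of length at most $3\max_{R'\subseteq R}Y(R')$.*

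*Proof.* Let $x,y\in\partial R$. Let $K$ be their open cluster in $R$, and let $K'$ be the infinite component of $\mathbb T\setminus K$. Since $\mathbb T$ is a triangulation, the sites of $K$ adjacent to $K'$ form a connected set, and so do the sites of $K'$ adjacent to $K$.

The first set contains $x$ and $y$. Take a self-avoiding path between them in this set. Its two halves give the open arms at each of its sites. The second set contains a site outside $R$, and its sites inside $R$ are closed. This gives the closed arms.

For general $x,y$, cut $R$ along the rows through $x$ and $y$ into at most three rectangles. An open path from $x$ to $y$ splits into pieces, each joining two boundary sites of one rectangle. Replace each piece as above and erase loops. □

**Lemma 9.** *With high probability the following holds for every rectangle with sides at most $4S$ within distance $L$ of $L\Omega$. Any two sites joined by an open path in the rectangle are joined in it by an open path of length at most $L^{4/5}$.*

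*Proof.* We first show that, for every $z$ and $1\le r\le r'\le4S$,
$$\mathbb P[\mathcal A(z;r,r')]\le L^{O(\eta)}(r/r')^{2/3}.\tag{1}$$
We may assume $r'\ge2r$. Let $\epsilon$ be the maximum of $|\pi_y-\frac12|$ over $|y-z|\le4S$. On this disk $\pi_y$ varies by at most $CS/L$.

If $\epsilon\le2CS/L$, then $\xi(\epsilon)\ge L^{4/7-O(\eta)}$. Otherwise all the $\pi_y$ lie on one side of $\frac12$, at distance at least $\epsilon/2$ from it. In that case Theorem 7(a,b) makes the probability smaller than any power of $1/L$, unless $r'\le L^\eta\xi(\epsilon)$. So we may always assume $r'\le L^{O(\eta)}\xi(\epsilon)$. Then (1) is trivial if $r\ge\xi(\epsilon)$. Otherwise it follows from Theorem 7(d) with outer radius $\min(r',\xi(\epsilon))$.

Next let $B$ be a square of side $\ell\le4S$, and let $Y_B$ count the $z\in B$ for which $\mathcal A(z;1,\ell)$ holds. We bound its $k$th moment for $k=100$. Given $z_1,\dots,z_k\in B$, let $d_i$ be the distance from $z_i$ to the earlier points, truncated to $[1,\ell]$, with $d_1=\ell$.

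Call $r\in[1,\ell]$ *clean* if no distance $|z_i-z_j|$ lies in $[r/10,10r]$. The clean radii form at most $k^2$ intervals, and the other radii have bounded logarithmic length. For each clean interval and each $i$ such that $d_i$ lies above it, take the annulus around $z_i$ with these radii. These annuli are pairwise disjoint. By (1), all $k$ arm events hold with probability at most $L^{O(\eta)}\prod_id_i^{-2/3}$.

Summing over $z_k,\dots,z_1$ in turn gives $\mathbb EY_B^k\le L^{O(\eta)}\ell^{4k/3}$. There are $O(L^2\log L)$ relevant squares with dyadic sides. By Markov's inequality, with high probability all of them satisfy
$$Y_B\le\ell^{4/3}L^{0.03+O(\eta)}.$$

The sites of a rectangle $R$ at distance between $\ell$ and $2\ell$ from $\partial R$ are covered by $O(S/\ell)$ squares of side $\ell$. Summing over dyadic $\ell$ gives $Y(R)\le L^{16/21+0.03+O(\eta)}$. Since $16/21+0.03<4/5$, Lemma 8 finishes the proof. □

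### 2.3 Proof: Crossings of small oscillation

**Lemma 10.** *Let $r=\lceil\epsilon^{-4/3-\eta}\rceil$, and let $R$ be a rectangle with sides in $[\ell,2\ell]$, where $\ell\ge Cr$. Suppose $\pi_z\ge\frac12+\epsilon$ within distance $\ell$ of $R$. With probability at least $1-Ce^{-c\ell/r}$, every function $g$ on the open sites of $R$ admits an open left-right crossing of $R$ on which*
$$(\max g-\min g)^2\le C\epsilon^{-9/5}\sum_{y\sim z\text{ open in }R}(g(y)-g(z))^2 .$$
*The same holds for top-bottom crossings.*

*Proof.* We construct a family of short open crossings. By monotonicity we may assume that $\epsilon$ is below a small constant and that all $\pi_z=\frac12+\epsilon$.

Tile the plane by blocks of side $r$. Call a block *good* if the $3r\times r$ and $r\times3r$ rectangles centered on it both have open lengthwise crossings of length at most $\epsilon^{-9/5}$. By Theorem 7(b), such a rectangle $R'$ is crossed with probability tending to $1$ as $\epsilon\to0$. By Theorem 7(d),
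$$\mathbb EY(R')\le Cr^2\xi(\epsilon)^{-2/3+\eta}\le\epsilon^{-16/9-O(\eta)}.$$
Since $16/9<9/5$, Lemma 8 shows that a block is bad with probability $q(\epsilon)\to0$.

Goodness has finite range of dependence. So a given self-avoiding path of $j$ blocks, with diagonal steps allowed, is at least half bad with probability at most $2^jq^{cj}$.

Consider the blocks covering the middle horizontal third of $R$. There are at most $C(\ell/r)8^j$ paths of length $j$ among them. With probability $1-Ce^{-c\ell/r}$, every top-bottom path therefore contains $c\ell/r$ good blocks. By Menger's theorem and planar duality, there are $c\ell/r$ disjoint left-right paths of good blocks. At least half of them have $O(\ell/r)$ blocks.

The crossings attached to adjacent good blocks intersect. We obtain order $\ell/r$ open crossings of $R$, each of length $O(\epsilon^{-9/5}\ell/r)$, with each site used $O(1)$ times. One of them carries an $O(r/\ell)$ fraction of the sum in the statement. Apply the Cauchy–Schwarz inequality along it. □

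### 2.4 Proof: Attaching the front to the bulk

Tile $\mathbb T$ by squares of side $s$, called *tiles*. A tile is *inner* if it lies in $L\Omega$ at distance at least $100s$ from $L\Gamma$.

**Lemma 11.** *With high probability, every site $z$ whose open cluster has diameter at least $S$ satisfies the following.*

(i) *It lies within distance $s$ of $L\Omega$.*

(ii) *There is an inner tile $Q(z)$ within distance $O(s)$ such that $z$ is joined to every open left-right crossing of $Q(z)$, by open paths that stay within distance $S$ of $z$.*

*Proof.* At distance more than $s/4$ from $L\Gamma$ we have $|\pi_z-\frac12|\ge cs/L$, and $\xi(cs/L)\le L^{4/7}$. By Theorem 7(b), with high probability this region contains no closed path of diameter $s/4$ inside $L\Omega$, and no open one outside. For the unbounded outside region, the union bound uses $\sum_z\pi_z\le n$. We work on this event, which gives (i).

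Suppose that $z\in L\Omega$ is at distance at least $200s$ from $L\Gamma$, and let $Q$ be its tile. The eight tiles around $Q$ contain an open circuit surrounding $Q$. The column of three tiles centered on $Q$ has an open top-bottom crossing. This crossing meets both the circuit and every left-right crossing of $Q$. So (ii) holds as soon as $z$ has an open path to distance $10s$.

Now suppose that $z$ is within $200s$ of $L\Gamma$. Take orthonormal coordinates $(x,y)$ at the nearest point of $L\Gamma$, with $y$ pointing into $L\Omega$. Put $r=L^{4/7-\eta}$ and $M=1000s$. Within distance $S$ of $z$, the front is within $O(S^2/L)=o(r)$ of the line $y=0$. There $\pi\ge\frac12$ for $y\ge r$, and $\pi\le\frac12$ for $y\le-r$.

A *barrier* in the box $[x_0-M,x_0+M]\times[-M,M]$ is a path from the side $y=M$ to the side $y=-M$ whose sites are first open and then closed. We prove the next claim after the lemma.

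**Claim 12.** *Each such box within distance $S$ of $z$ contains a barrier with probability at least $L^{-C_1\eta}$, for an absolute constant $C_1$.*

Take $C_0=2C_1+2$. There are $L^{2C_1\eta}$ disjoint boxes on each side of $z$ within distance $S/10$. By independence and a union bound, with high probability every such $z$ has a barrier on each side.

The strip $\{|x|\le S/5,\ M/2\le y\le3M/4\}$ has an open lengthwise crossing $P$. Its mirror image in $y=0$ has a closed one. These two crossings and the two barriers surround $z$.

An open path from $z$ to distance $S/2$ must therefore meet $P$ or the open part of a barrier. The open part of each barrier meets $P$. Finally, $P$ contains a site within distance $O(s)$ of $z$ to which the previous case applies. □

*Proof (of Claim 12).* Let $B$ be the central square of side $2r$ in the box. Let $\mathcal O$ be the event that $B$ has an open left-right crossing joined by an open path in the box to $y=M$. Let $\mathcal C$ be the event that $B$ has a closed top-bottom crossing joined by a closed path in the box to $y=-M$.

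Each event is implied by crossings of $O(\log(M/r))$ rectangles of geometrically growing sizes. Theorem 7(c) applies to those near $B$, because $\xi(Cr/L)\gg r$. The others lie in $y\ge r$ for $\mathcal O$ and in $y\le-r$ for $\mathcal C$, where we compare with density $\frac12$. By FKG, both events have probability at least $L^{-O(\eta)}$.

Reveal the set $Z$ of sites joined to $y=-M$ by closed paths in the box. It determines $\mathcal C$. Given $Z$, every other site is either known to be open or unconditioned. So off $Z$ the configuration dominates a fresh sample that is independent of $Z$.

Suppose that $\mathcal C$ holds and that the fresh sample lies in $\mathcal O$. Then a fresh open path from $y=M$ hits $Z$. Up to its first hit, this path is open in the true configuration, and continuing through $Z$ gives a barrier. A barrier therefore has probability at least $\mathbb P[\mathcal O]\,\mathbb P[\mathcal C]$. □

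With high probability all $N_z\le\log L$. A cluster of diameter below $S$ then has fewer than $n^{2/3}$ vertices. The crossings of the inner tiles in one component of $\Omega$ are all connected, and they contain at least $cL^2/s\gg n^{2/3}$ sites. Hence $G^*$ consists exactly of the clusters of diameter at least $S$, and it is connected if $\Omega$ is.

## 3 Convergence of the Spectrum

We now rescale by $T$, so that tiles have side $h=sT$. A *step function* is constant on each tile that meets the $h$-neighborhood of $\Omega$, and is zero elsewhere. We evaluate it at a vertex $v$ through $q_v$. Let $\delta_Q=h+\mathrm{dist}(Q,\Gamma)$.

### 3.1 Proof: Coarse-graining

**Lemma 13.** *With high probability, each tile has total degree at most $Cs^2$ in $G^*$, and every $f:G^*\to\mathbb R$ has a step function $F$ with*
$$\sum_{Q\sim Q'}\delta_Q^{9/5}(F_Q-F_{Q'})^2\le CE(f),\tag{2}$$
$$\|f-F\|_{\deg}^2\le L^{-1/20}E(f).\tag{3}$$
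*The sum is over adjacent tiles that meet the $h$-neighborhood of $\Omega$.*

*Proof.* The total degree of a tile is a sum of $s^2$ finitely dependent variables with bounded moments of all orders. A high moment and a union bound give the first assertion.

Extend $f$ by zero to the other components, and let $\bar f(z)$ be its average over the vertices at site $z$. By Jensen's inequality,
$$\sum_{y\sim z}N_yN_z(\bar f(y)-\bar f(z))^2\le E(f),\tag{4}$$
and the same inequality holds within any region.

Near an inner tile $Q$ we have $\pi_z\ge\frac12+c\delta_Q$. In Lemma 10 this gives $s/r\ge L^\eta$. So with high probability that lemma applies to all inner tiles and all unions of two adjacent ones.

For inner $Q$, let $F_Q$ be the value of $\bar f$ at a site of the left-right crossing that Lemma 10 supplies. For adjacent inner tiles, at most three further crossings from Lemma 10 link the two chosen crossings. Thus $(F_Q-F_{Q'})^2$ is at most $C\delta_Q^{-9/5}$ times the energy of $f$ in $Q\cup Q'$.

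Give each remaining tile the value of a nearest inner tile. Since $\Gamma$ is $C^2$, inner tiles at lattice distance $O(s)$ are linked by $O(1)$ adjacent inner tiles. This proves (2).

Let $v\in G^*$ lie at site $z$, and let $E_z$ be the energy of $f$ within lattice distance $10S$ of $z$. We have three bounds:

- $(f(v)-\bar f(z))^2\le E_z$, because the vertices at $z$ form a clique;
- $(\bar f(z)-F_{Q(z)})^2\le L^{4/5}E_z$, by Lemmas 9 and 11;
- $(F_{Q(z)}-F(q_v))^2\le Ch^{-9/5}E_z\le CL^{4/5}E_z$, by the preceding paragraph.

Each edge contributes to $O(S^2)$ of the $E_z$, and each site has total degree $O(\log^2L)$. Therefore
$$\|f-F\|^2_{\deg}\le L^{-2+4/5+8/7+O(\eta)}E(f)=L^{-2/35+O(\eta)}E(f).$$
For small $\eta$ this gives (3). □

### 3.2 Proof: The coefficients

**Lemma 14.** *The functions $\sigma$ and $m$ are nondecreasing. For $a>\lambda_c$ we have $0<m(a)\le Ca^2$ and*
$$c\,a^2\min(1,a-\lambda_c)^{9/5}\le\sigma(a)\le\sqrt3\,a^2 .$$
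*As $a\to\infty$, $\sigma(a)\sim\sqrt3a^2$, and $m(a)\sim7a^2/\alpha$ when $w=\deg$.*

*Proof.* The statements about $m$ follow from monotone coupling, from $\mathbb E_aW_0=7a^2$ when $w=\deg$, and from $\mathbb P_a[0\leftrightarrow\infty]\to1$.

For $a<a'$, couple the fields so that $N\le N'$. Replace a local function $\phi(N')$ by $\mathbb E[\phi(N')\mid N]$. Jensen's inequality gives $\sigma(a)\le\sigma(a')$. The choice $\phi=0$ gives the upper bound, since $\sum_i(\zeta\cdot e_i)^2=3/2$.

Apply Lemma 10 to $g(z)=\zeta\cdot z+\phi_z$ on a square of side $\ell\to\infty$, with $\zeta$ normal to its left side. Every crossing has oscillation at least $c\ell$. By the law of large numbers, the energy of $g$ is at most $(1+o(1))\ell^2$ times the sum in Definition 3. Hence $\sigma(a)\ge c\min(1,a-\lambda_c)^{9/5}$.

It remains to bound $\sigma$ below as $a\to\infty$. Call a site *poor* if $N_z<a-a^{3/4}$. This has probability $o(1)$. Take the linear function on the centers of the lattice triangles whose difference across each oriented edge $e$ is $\zeta\cdot e$. On each connected group of triangles that have a poor corner, replace it by its average over the group.

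The new differences $j(e)$ form a stationary divergence-free flow, which vanishes on edges with a poor endpoint. The groups are strongly subcritical, so $\mathbb E(j(e)-\zeta\cdot e)^2\to0$. A divergence-free flow is orthogonal to gradients. So, uniformly in $\phi$,
$$\sum_i\mathbb E\big[j(e_i)(\zeta\cdot e_i+\phi_{e_i}-\phi_0)\big]=\tfrac32+o(1),\qquad\sum_i\mathbb E\frac{j(e_i)^2}{N_0N_{e_i}}\le\frac{\frac32+o(1)}{a^2},$$
with $0/0=0$. By Cauchy–Schwarz, $\alpha\sigma(a)\ge(\frac32-o(1))a^2$. □

### 3.3 Proof: Theorem 4

Write $f_n\to u$ if there are step functions $F_n$ such that $\|f_n-F_n\|_{\deg}\to0$ and $F_n\to u1_\Omega$ in $L^2(\mathbb R^2)$.

It suffices to show that every subsequence has a further subsequence along which Theorem 4 holds almost surely. The next proof uses only countably many laws of large numbers, once the test functions, squares and intensities are taken from countable dense families. We pass to a subsequence along which all of them hold almost surely and Lemma 13 holds eventually.

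**Lemma 15.** *Along this subsequence the following hold.*

(i) *If $f_n\to u$, then $\|f_n\|_w^2\to\int_\Omega m(\lambda)u^2$.*

(ii) *If $E(f_n)+\|f_n\|_w^2$ is bounded, a subsequence converges to some $u\in L^2(\Omega)\cap H^1_{\rm loc}(\Omega)$.*

(iii) *If $f_n\to u$, then $\liminf E(f_n)\ge\mathcal E(u)$.*

(iv) *For every $u\in H$ there are $f_n\to u$ with $E(f_n)\to\mathcal E(u)$.*

*Proof.* A monotone function has countably many jumps, and the level sets of $\lambda$ are null. So $\sigma$ and $m$ are continuous at $\lambda(x)$ for almost every $x\in\Omega$.

We use the following coupling twice. Let $U$ be a square compactly contained in $\Omega$, and let $\lambda_c<a<\inf_U\lambda$. There is an i.i.d. $\mathrm{Poisson}(a)$ field $N^a$ with $N^a\le N$ on $LU$. For large $n$, the sites of its infinite cluster that lie over a given compact subset of the interior of $U$ belong to $G^*$.

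*(i).* Let $m_n$ be the step function whose integral over each tile is $T^2$ times the weight of $G^*$ in that tile. It is bounded. The coupling and the ergodic theorem show that every weak limit of $m_n$ is at least $m(a)$ on $U$. It is therefore at least $m(\lambda)$ almost everywhere.

For the upper bound, each site of $G^*$ has an open path to any fixed distance $r$. Apply the law of large numbers to this local event, and let $r\to\infty$. Thus $m_n\to m(\lambda)1_\Omega$ weakly, and $\int m_nF_n^2\to\int m(\lambda)u^2$.

*(ii).* Take $F_n$ from Lemma 13. On compact subsets of $\Omega$, (2) bounds the Dirichlet integral of the bilinear interpolation of $F_n$. By the Poincaré and Rellich theorems, a subsequence of $F_n$ converges in $L^2_{\rm loc}$ to an $H^1_{\rm loc}$ function, after subtracting a constant on each component of $\Omega$. These constants are bounded, because $\int m_nF_n^2$ is bounded and $m(\lambda)>0$. It remains to rule out concentration near $\Gamma$.

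Fix a small $\delta_0$, and let $K_0$ be the band of points of $\Omega$ at distance between $\delta_0$ and $2\delta_0$ from $\Gamma$. From a tile $Q$ with $\delta_Q<\delta_0/2$, follow the inward normal through adjacent tiles $Q=Q_0,Q_1,\dots$. Then $\delta_{Q_j}\asymp\delta_Q+jh$. Let $e(Q)$ be the part of the sum (2) that lies on this chain. For each $Q_J\subset K_0$, Cauchy–Schwarz gives
$$(F_Q-F_{Q_J})^2\le e(Q)\sum_j\delta_{Q_j}^{-9/5}\le Ch^{-1}\delta_Q^{-4/5}e(Q).$$

The chains that start in one layer $\{ih\le\delta_Q<(i+1)h\}$ have bounded overlap. Average over $J$, multiply by the area of a tile, and sum over the layers. For $h\le\delta<\delta_0/2$ this gives
$$\int_{\{\delta_Q\le\delta\}}F_n^2\le C\delta^{1/5}E(f_n)+C\delta\int_{K_0}F_n^2.\tag{5}$$
So $F_n$ converges in $L^2(\mathbb R^2)$. This is the step that needs the exponent $9/5$ to be below $2$.

*(iii).* We may assume that $E(f_n)$ is bounded, so that $u\in H^1_{\rm loc}$ by (ii). Use the coupling on $U$, and write $c_{yz}=N_y^aN_z^a$.

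A minimizing sequence of fields $\zeta\cdot e+\phi_e-\phi_0$ in Definition 3 converges in $L^2(c\,d\mathbb P_a)$ to a stationary field $g^\zeta$, which is linear in $\zeta$. Put $j^\zeta=cg^\zeta$. Minimality makes $j^\zeta$ orthogonal to all local gradients. So it is divergence-free, and
$$\sum_i\mathbb E[j^\zeta(e_i)]\,e_i=\alpha\sigma(a)\zeta,\qquad\sum_i\mathbb E\frac{j^\zeta(e_i)^2}{c_{0e_i}}=\alpha\sigma(a)|\zeta|^2.\tag{6}$$
On each open cluster $g^\zeta$ is a gradient. Hence $j^\zeta$ vanishes on finite clusters.

Let $\Psi$ be a smooth vector field compactly supported in the interior of $U$. Define $J(y,z)=Tj^{\Psi(x)}(y,z)$, where $x=T(y+z)/2$. This flow is supported on sites of $G^*$. By (4) and summation by parts, the energy of $f_n$ in $U$ is at least
$$\sum_{yz}\Big(2J(y,z)\big(\bar f_n(z)-\bar f_n(y)\big)-\frac{J(y,z)^2}{c_{yz}}\Big)=-2\sum_z\bar f_n(z)\,\mathrm{div}J(z)-\sum_{yz}\frac{J(y,z)^2}{c_{yz}}.$$
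By (6) and the ergodic theorem, the last sum tends to $\sigma(a)\int|\Psi|^2$.

Let $j^1,j^2$ be the flows of the two coordinate vectors. They are divergence-free, so Taylor expansion gives
$$\mathrm{div}J(z)=\frac{T^2}2\sum_{l=1,2}\ \sum_{y\sim z}\big(\nabla\Psi_l(Tz)\cdot(y-z)+O(T)\big)j^l(z,y).$$
For continuous $\tilde u$, (6) therefore gives $\sum_z\tilde u(Tz)\,\mathrm{div}J(z)\to\sigma(a)\int\tilde u\,\mathrm{div}\Psi$.

Now replace $\tilde u$ by $\bar f_n$. By Cauchy–Schwarz with the weights $c_{yz}$, the error is $O(\|f_n-\tilde u\|_{\deg})$. Its limit superior is $O(\|u-\tilde u\|_{L^2(\Omega)})$, which we can make arbitrarily small. The limit inferior of the energy in $U$ is thus at least $\sigma(a)\int(2\nabla u\cdot\Psi-|\Psi|^2)$. Optimize over $\Psi$, and sum over small disjoint squares that exhaust $\Omega$.

*(iv).* By (iii), it suffices to achieve $\limsup E(f_n)\le\mathcal E(u)$. First let $u$ be smooth on $\mathbb R^2$, and fix $\delta>0$.

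For almost every $x\in\Omega$, a single local function is $\delta$-optimal for the slope $\nabla u(x')$ and the intensity $\lambda(x')$, at all $x'$ near $x$. By Vitali's theorem, finitely many disjoint disks of this kind cover all but area $\delta$ of $\Omega$. Let $\phi^i$ be their local functions, and let $\chi_i$ be smooth approximations to their indicators. On the vertices at site $z$, set
$$f_n=u(Tz)+T\sum_i\chi_i(Tz)\phi_z^i .$$
Then $f_n\to u$. The law of large numbers and Lemma 11(i) give $\limsup E(f_n)\le\mathcal E(u)+C_u\delta$.

For general $u\in H$, let $\Phi_\tau$ be the flow of $\nabla\lambda$. For $\tau>0$ it maps a neighborhood of $\overline\Omega$ into a compact subset of $\Omega$. So $u\circ\Phi_\tau$ is in $H^1$ on that neighborhood and can be mollified. Since $\sigma(\lambda\circ\Phi_\tau)\ge\sigma(\lambda)$, a change of variables gives
$$\mathcal E(u\circ\Phi_\tau)\le e^{C\tau}\mathcal E(u).$$
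Also $u\circ\Phi_\tau\to u$ in $L^2(\Omega)$ as $\tau\to0$. A diagonal argument finishes the proof. □

*Proof (of Theorem 4).* By Lemma 14, $\sigma(\lambda(x))\ge c\,\mathrm{dist}(x,\Gamma)^{9/5}$ on $\Omega$. The proof of (5), with integrals along normals in place of sums, shows that $H$ is complete and embeds compactly in $L^2(\Omega)$. So the spectrum is discrete. The equation is locally uniformly elliptic. Its solutions are therefore continuous, and the nonnegative ones satisfy Harnack's inequality [8, Chapter 8].

Apply Lemma 15(iv) to the first $k$ eigenfunctions. By (iii) and the parallelogram law, the bilinear energies of the resulting sequences converge. Their inner products converge by (i). The min-max principle gives $\limsup T^{-2}\mu_k\le\nu_k$.

By (i) and (ii), the first $k$ orthonormal eigenvectors now converge along a subsequence to orthonormal functions $u^1,\dots,u^k$. By (iii), for each $j\le k$,
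$$\mathcal E(u^j)\le\liminf T^{-2}\mu_j\le\limsup T^{-2}\mu_j\le\nu_j .$$
By induction on $j$, the variational characterization of $\nu_j$ shows that $u^j$ is a $\nu_j$-eigenfunction and that equality holds throughout. The statement on compact sets follows from the continuity of $u^k$ and the bound on tile degrees. □

## 4 Clustering in the HGBM

### 4.1 Proof: The second eigenvector is optimal

Put $b=D/2$. In the Gaussian model,
$$\lambda(x)=B\,g_b(x_1)e^{-x_2^2/2},\qquad g_b(y)=e^{-(y^2+b^2)/2}\cosh(by),\qquad B=\frac{\alpha t^2}{2\pi}.$$

The limit problem splits into four classes, according to parity in $x_1$ and $x_2$. Let $\nu_{oe}$ be the lowest eigenvalue among functions that are odd in $x_1$ and even in $x_2$. Define $\nu_{eo}$, $\nu_{oo}$ and $\nu_{ee}$ likewise, restricting the last class to functions orthogonal to the constants. Replacing $u$ by $\mathrm{sign}(x_2)|u|$ shows that $\nu_{oo}\ge\nu_{eo}$.

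If $u$ attains $\nu_{oe}$, so does $\mathrm{sign}(x_1)|u|$. The set $\Omega\cap\{x_1>0\}$ is connected, so by Harnack's inequality $u$ has no zero in it. Hence $\nu_{oe}$ is simple within its class, and its eigenfunction can be chosen to have exactly the sign of $x_1$.

**Lemma 16.** *Let $w=\deg$. For every $D_0$ there is $t_0$ such that $\nu_{oe}<\min(\nu_{eo},\nu_{ee})$ whenever $t\ge t_0$ and $0<D\le D_0$.*

*Proof.* Suppose that the inequality fails along a sequence with $B_j\to\infty$ and $0<b_j\to b\in[0,D_0/2]$. Rescale the coefficients to
$$\sigma_j=\frac{\sigma(\lambda)}{\sqrt3B_j^2},\qquad m_j=\frac{\alpha\, m(\lambda)}{7B_j^2}.$$
This multiplies all eigenvalues by the same constant. By Lemma 14, both coefficients converge locally uniformly to $\rho=g_b(x_1)^2e^{-x_2^2}$.

*Step 1: tightness.* Let $R\ge D_0+1$. Along any ray, $-\partial_r\log\lambda\ge r/2$ for $r\ge R$. Consider a point of the ray in $\Omega$, with radius $r\ge R$ and intensity $a$. Let $r_*$ be the radius at which the ray leaves $\Omega$. Changing variables from radius to intensity and using Lemma 14,
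$$\int_r^{r_*}m(\lambda)\,r'dr'\le Ca(a-\lambda_c),$$
$$\int_R^r\frac{dr'}{\sigma(\lambda)r'}\le\frac2{R^2}\int_a^\infty\frac{da'}{a'\sigma(a')}\le\frac{C\min(1,a-\lambda_c)^{-4/5}}{R^2a^2}.$$
The product of these two integrals is at most $C/R^2$.

Hardy's inequality [15] bounds $\int mu^2r\,dr$ by four times the supremum of this product times $\int\sigma(\partial_ru)^2r\,dr$, for $u$ vanishing at radius $R$. Apply it to $u$ times a cutoff that rises from $0$ to $1$ on $[R,R+1]$. For large $j$,
$$\int_{|x|>R+1}m_ju^2\le\frac C{R^2}\int\big(\sigma_j|\nabla u|^2+m_ju^2\big).\tag{7}$$

By (7) and Rellich's theorem, normalized functions of bounded energy converge locally along a subsequence, with no loss of mass. The energy is lower semicontinuous, and compactly supported smooth functions serve as test functions. So the minimum in each parity class converges to that of the quotient $\int\rho|\nabla u|^2/\int\rho u^2$.

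*Step 2: the case $b>0$.* The weight $\rho$ is a product. The factor $e^{-x_2^2}$ has eigenvalues $0,2,4,\dots$. The factor $g_b^2$ has simple eigenvalues $0<\omega_1<\omega_2<\cdots$, whose eigenfunctions are alternately even and odd. Hence
$$\nu_{oe}\to\omega_1,\qquad\nu_{eo}\to2,\qquad\nu_{ee}\to\min(\omega_2,4).$$
The probability density proportional to $g_b^2$ has variance $\frac12+b^2/(1+e^{-b^2})$. The test function $x_1$ therefore gives $\omega_1\le2/(1+b^2)$. This is a contradiction if $b>0$.

*Step 3: the case $b=0$.* Now $\nu_{ee}\to4$ and $\nu_{oe},\nu_{eo}\to2$. We must compare $\nu_{oe}$ and $\nu_{eo}$ directly.

Let $u_j$ be normalized minimizers for $\nu_{eo}$. Along a subsequence they converge locally to a multiple of $x_2$, and their total energy converges to the energy of this limit. By lower semicontinuity, their energy measures are tight, and
$$\int\sigma_j(\partial_1u_j)^2\to0,\qquad\int\sigma_j(\partial_2u_j)^2\to2.\tag{8}$$

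Let $\psi$ be the odd increasing bijection of $\mathbb R$ with $\psi(y)^2=y^2-2\log\cosh(b_jy)$. Then
$$\psi'(y)=\frac{1-b_j^2A_1}{\sqrt{1-b_j^2A_2}},\qquad A_1=\frac{\tanh(b_jy)}{b_jy},\quad A_2=\frac{2\log\cosh(b_jy)}{(b_jy)^2}.$$
Both $A_1$ and $A_2$ lie in $(0,1]$ and tend to $1$ locally uniformly. So $\psi'=1+O(b_j^2)$ everywhere, and $\psi'=1-b_j^2/2+o(b_j^2)$ locally uniformly.

The intensity $\lambda$ depends only on $\psi(x_1)^2+x_2^2$. It is therefore preserved by the involution $x\mapsto(\psi^{-1}(x_2),\psi(x_1))$. Let $v_j$ be $u_j$ composed with this map. It is odd in $x_1$ and even in $x_2$. Put $P_1=\psi'(x_1)$ and $P_2=\psi'(\psi^{-1}(x_2))$. A change of variables, followed by (7), (8) and tightness, gives
$$\int m_jv_j^2=\int m_ju_j^2\frac{P_1}{P_2}=1+o(b_j^2),$$
$$\int\sigma_j|\nabla v_j|^2=\int\sigma_j\Big(P_1P_2(\partial_2u_j)^2+\frac{(\partial_1u_j)^2}{P_1P_2}\Big)=\nu_{eo}-2b_j^2+o(b_j^2).$$
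So $\nu_{oe}<\nu_{eo}$ for large $j$, which is a contradiction. □

*Proof (of Theorem 5).* Let $u$ be the normalized eigenfunction of $\nu_{oe}$ that has the sign of $x_1$.

For part 1, enlarge $t_0$ so that $\lambda(0)>\lambda_c$. The model is then regular and $\Omega$ is connected. By Lemma 16, $\nu_2=\nu_{oe}$ is simple. By Theorem 4, the second eigenvector converges to $\pm u$.

On a compact set $K\subset\Omega\setminus\{x_1=0\}$, $|u|$ is bounded below. So only $o(n)$ vertices of $G^*$ in $K$ receive the wrong sign. As $K$ exhausts this set, Lemma 11(i) and the bound on tile degrees show that the fraction of vertices of $G^*$ outside $K$ tends to zero.

For part 2, choose $k$ with $\nu_{k+1}>\nu_{oe}$. Along any subsequence on which the first $k$ eigenvectors converge, their limits span a space that contains $u$. So some linear combination of them converges to $u$, and the same argument applies. □

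### 4.2 Proof: The normalized cut fails

*Proof (of Theorem 6).* We first find a cheap cut near the front. We use lattice units.

Consider the tiles in $L\Omega$ at distance between $300s$ and $400s$ from $L\Gamma$. Near them $cs/L\le\pi_z-\frac12\le Cs/L$. Put $\theta=\theta(cs/L)$. Each site of such a tile has an open path to distance $10s$ with probability at least $\theta$. By the proof of Lemma 11, such a site belongs to $G^*$.

A tile has $s^2$ sites. So it contains at least $\theta s^2/2$ sites with such a path, with probability at least $\theta/2$. There are order $L/s$ tiles for which these events are independent, and $\theta L/s\to\infty$. With high probability one of these events occurs.

Let $r=\lfloor\xi(Cs/L)/10\rfloor$. By the pigeonhole principle and Theorem 7(a), some square of side $r$ in this region contains at least
$$c\,\theta r^2=(L/s)^{8/3-5/36+o(1)}\ge L^{13/12-O(\eta)}$$
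sites of $G^*$.

By Theorem 7(c) and FKG, the ring of width $r$ around any square of this kind contains a closed circuit with probability at least $c$. By BK and a union bound, with high probability none of these rings has $\log^2L$ disjoint open crossings. By Menger's theorem, deleting at most $\log^2L$ sites separates our square from the outside of its ring.

Let $U$ consist of the vertices of $G^*$ that can still be reached from the square. All $N_z\le\log L$, so $|\partial U|=O(\log^4L)$. Also $L^{13/12-O(\eta)}\le\mathrm{vol}\,U=o(n)$. Since $L\asymp\sqrt n$ and $\eta$ is arbitrarily small, the first bound follows.

For the second bound, choose a finite union $K\subset\Omega$ of closed squares, with connected interior, such that with high probability at most $\delta n/4$ vertices of $G^*$ lie outside $K$. Tile $LK$ by small squares of side $\ell=\lceil\log^2L\rceil$. With high probability each small square holds $O(\ell^2)$ vertices. By Theorem 7(b), with high probability each $3\times3$ block of small squares is also surrounded by an open circuit in the concentric $5\times5$ block.

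Given a partition of $G^*$, mark a small square if a cut edge meets its $5\times5$ block. For an unmarked square, all vertices of $G^*$ in its $3\times3$ block are joined to the circuit by uncut edges. They therefore lie on one side of the partition.

Suppose that $|\partial U|\le c_\delta L/\ell$. Then only $O(c_\delta L/\ell)$ squares are marked. For small $c_\delta$, the isoperimetric inequality for the square grid shows that one connected set of unmarked squares holds all but $\delta n/4$ of the vertices in $K$. So one side of the partition has at most $\delta n/2$ vertices.

Every partition with at least $\delta n$ vertices on each side therefore has $|\partial U|>c_\delta L/\ell$. Since $\mathrm{vol}\,G^*=O(L^2)$, the second bound follows. □

### 4.3 Conjecture: The model without rounding

We conjecture that Theorems 4–6 also hold for the unrounded model of [3], with its own critical intensity and coefficients. We have not proved this.

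The rounding is used to obtain the exponents in Theorem 7. The proof of Theorem 4 needs the correlation-length exponent times the path-length exponent to be below $2$. On the triangular lattice this product is at most $\frac43\cdot\frac43=\frac{16}9$. Universality predicts the same bound for percolation of disks, but we know of no proof.

We also do not know whether Theorem 5(1) holds at every supercritical degree. For regular parameters, Theorem 4 reduces this to a deterministic question about the limit problem.

## References

[1] E. Abbe, E. Boix-Adserà, P. Ralli, and C. Sandon. "Graph powering and spectral robustness". In: *SIAM Journal on Mathematics of Data Science* 2 (2020).

[2] S. Armstrong and R. Venkatraman. "Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds". In: *Foundations of Computational Mathematics* (2025).

[3] E. Boix. *Clustering in the Geometric Block Model*. PACM Certificate Independent Work, Princeton University.

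[4] J. T. Chayes and L. Chayes. "Bulk transport properties and exponent inequalities for random resistor and flow networks". In: *Communications in Mathematical Physics* 105 (1986).

[5] X. Ding and Y. Hu. "On the edge eigenvalues of sparse random geometric graphs". arXiv:2509.07372 (2025).

[6] N. García Trillos and D. Slepčev. "A variational approach to the consistency of spectral clustering". In: *Applied and Computational Harmonic Analysis* 45 (2018).

[7] N. García Trillos, D. Slepčev, J. von Brecht, T. Laurent, and X. Bresson. "Consistency of Cheeger and ratio graph cuts". In: *Journal of Machine Learning Research* 17 (2016).

[8] D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[9] V. Jikov, S. Kozlov, and O. Oleinik. *Homogenization of Differential Operators and Integral Functionals*. Springer, 1994.

[10] H.-L. de Kergorlay. "Which sampling densities are suitable for spectral clustering on unbounded domains?" arXiv:2104.02147 (2021).

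[11] H. Kesten. "Scaling relations for 2D-percolation". In: *Communications in Mathematical Physics* 109 (1987).

[12] H. Kesten and Y. Zhang. "The tortuosity of occupied crossings of a box in critical percolation". In: *Journal of Statistical Physics* 70 (1993).

[13] U. von Luxburg, M. Belkin, and O. Bousquet. "Consistency of spectral clustering". In: *Annals of Statistics* 36 (2008).

[14] G. Morrow and Y. Zhang. "The sizes of the pioneering, lowest crossing and pivotal sites in critical percolation on the triangular lattice". In: *Annals of Applied Probability* 15 (2005).

[15] B. Muckenhoupt. "Hardy's inequality with weights". In: *Studia Mathematica* 44 (1972).

[16] P. Nolin. "Critical exponents of planar gradient percolation". In: *Annals of Probability* 36 (2008).

[17] P. Nolin. "Near-critical percolation in two dimensions". In: *Electronic Journal of Probability* 13 (2008).

[18] B. Sapoval, M. Rosso, and J.-F. Gouyet. "The fractal nature of a diffusion front and the relation to percolation". In: *Journal de Physique Lettres* 46 (1985).

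[19] J. Shi and J. Malik. "Normalized cuts and image segmentation". In: *IEEE Transactions on Pattern Analysis and Machine Intelligence* 22 (2000).

[20] S. Smirnov and W. Werner. "Critical exponents for two-dimensional percolation". In: *Mathematical Research Letters* 8 (2001).
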